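\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\newcommand{\KGpm}{\mathbf{K}\mathsf{G}^{2\pm}}
\newcommand{\KbiG}{\mathbf{K}\mathsf{biG}}
\newcommand{\toG}{\rightarrow_\mathsf{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathfrak{N}}

\begin{document}
\title{How independent are truth and falsity\\in paraconsistent G\"odel modal logic?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Truth and falsity in paraconsistent G\"odel modal logic}
\institute{}
\maketitle

\begin{abstract}
A formula of the paraconsistent G\"odel modal logic $\KGpm$ has a support of truth and a support of falsity. Over crisp bi-relational frames, the conditions for one determine those for the other. Over fuzzy frames, they do not. We show that the crisp duality is the \emph{only} link between them: some formula has the support of truth of $\phi$ and the support of falsity of $\psi$ in all fuzzy models iff $\phi$ and $\psi$ are equivalent in all crisp models. Likewise, a class of fuzzy frames is definable by a set of formulas iff it is so definable in bi-G\"odel modal logic with two relations and its crisp members are closed under exchanging the relations.

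We also give complete Hilbert calculi for crisp and fuzzy $\KGpm$. The crisp calculus is finite. The fuzzy logic has \emph{no} finite calculus whose rules preserve truth in models, although it has one with merely admissible rules.
\end{abstract}

\section{Introduction}
In a semantics with two valuations, the evidence for a variable and the evidence against it can be chosen separately. For a compound formula, however, the two supports are computed by dual recursions on the same syntactic tree. Suppose that we specify how the support of truth of a statement is to depend on the model. How much freedom is left for its support of falsity? We answer this question for paraconsistent G\"odel modal logic.

\medskip
\textbf{G\"odel modal logics with two valuations}
G\"odel modal logic was axiomatised over fuzzy frames in~\cite{CR} and over crisp frames in~\cite{RV}. B\'ilkov\'a, Frittella, and Kozhemiachenko introduced its bi-G\"odel expansion $\KbiG$ and the paraconsistent logic $\mathbf{K}\mathsf{G}^2$ of crisp frames with one relation~\cite{IJCAR}. Calculi for these logics are given in~\cite{Crisp,Fuzzy}. In~\cite{Source}, the same authors defined $\KGpm$, where the two supports of a modal formula are computed along two fuzzy relations $R^+$ and $R^-$. A formula is valid when its support of truth is always $1$ and its support of falsity is always $0$. Embeddings into logics with one valuation, and $\mathsf{PSPACE}$-completeness, were obtained in~\cite{Fuzzy,Tableaux}.

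\medskip
\textbf{Truth conditions and falsity conditions}
Crisp models have a symmetry that exchanges the two relations and turns truth into non-falsity~\cite[Lemma~1]{Source}. Hence, over crisp frames, truth conditions determine falsity conditions. On fuzzy frames, the symmetry breaks down~\cite[Theorem~2]{Source}. For example, $\one$ and $\Box\zero\vee{\sim}\Box\zero$ always have the same support of truth, but an edge of weight $\frac12$ separates their supports of falsity~\cite{Tableaux}.

One might expect some weaker dependence to survive. We prove that there is none beyond what crisp models impose. The truth conditions of $\phi$ and the falsity conditions of $\psi$ can be combined in one formula exactly when $\phi$ and $\psi$ are equivalent over crisp frames (Theorem~\ref{th:main}). The combined formula is explicit and has quadratically many distinct subformulas. The characterisation, without this size bound, also holds over finitely branching frames. To our knowledge, the question has not been considered before.

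\medskip
\textbf{Definability and axiomatisation}
It is shown in~\cite{Source} that definable classes of crisp frames cannot treat $R^+$ and $R^-$ differently, whereas `$R^+$ is crisp' is definable. In~\cite{Fuzzy}, definable classes are described through translations of their defining formulas, and the formulas that keep their meaning when moved from $\KbiG$ to $\KGpm$ are studied. Theorem~\ref{th:frames} gives a criterion on the classes themselves: among those definable in $\KbiG$ with two relations, the only obstacle is an asymmetry between \emph{crisp} members.

The axiomatisation of crisp and fuzzy $\KGpm$ is the first open problem of~\cite{Source}. We solve both cases (Theorems~\ref{th:crisp} and~\ref{th:fuzzy}). The fuzzy calculus has infinitely many axiom schemes. Theorem~\ref{th:nonfinite} shows that this cannot be avoided if the rules are to preserve truth in models, as modus ponens, necessitation, and contraposition do.

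\medskip
\textbf{Related techniques}
Rescaling the values of a model is a standard method in G\"odel modal logic~\cite{CR,CMRR,RV}. We use it to turn fuzzy models into crisp ones, under conditions expressed by formulas that are never false. The form of Theorem~\ref{th:main} was suggested by Fleischer's description of subdirect products~\cite{Fleischer}, which the proof does not use. Our infinite calculus adapts the usual axiomatisation of an intersection of normal modal logics~\cite{CZ}. That an intersection of finitely based theories can lack a finite basis is known from lattice theory~\cite{Jonsson}.

\medskip
\textbf{Plan of the paper}
Section~\ref{sec:semantics} fixes the semantics and proves a lemma on rescalings. In Section~\ref{sec:supports}, we determine which supports can be combined. Section~\ref{sec:frames} deals with frame definability and Section~\ref{sec:calculi} with Hilbert calculi. Section~\ref{sec:conclusion} lists the remaining questions.

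\section{Language and semantics}\label{sec:semantics}
For $a,b\in[0,1]$, we write $a\wedge b$ and $a\vee b$ for the minimum and the maximum, and set
\[a\toG b=\begin{cases}1&\text{if }a\le b\\b&\text{otherwise}\end{cases}
\qquad
a\Yleft_\mathsf{G}b=\begin{cases}0&\text{if }a\le b\\a&\text{otherwise.}\end{cases}\]

\begin{definition}[Frames]
A \emph{frame} is a tuple $\F=\langle W,R^+,R^-\rangle$ with $W\ne\varnothing$ and $R^+,R^-:W\times W\to[0,1]$. For $s\in\{+,-\}$, put $R^s(w)=\{u:wR^su>0\}$. An \emph{edge} is a pair of positive weight. The frame is \emph{crisp} if all edges have weight $1$, \emph{finitely branching} if all $R^s(w)$ are finite, and \emph{mono-relational} if $R^+=R^-$. We put $\F^*=\langle W,R^-,R^+\rangle$.
\end{definition}

\begin{definition}[Language and models~\cite{Source}]
Formulas are built from countably many variables and $\one$ using $\neg,\wedge,\to,\Box,\lozenge$. A \emph{model} is a frame with values $v_1(p,w),v_2(p,w)\in[0,1]$ for all variables and states. We write $v=(v_1,v_2)$ and omit the state when it is fixed. If $v(\phi)=(x,y)$ and $v(\psi)=(x',y')$, then
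\begin{align*}
v(\one)&=(1,0)&v(\phi\wedge\psi)&=(x\wedge x',\,y\vee y')\\
v(\neg\phi)&=(y,x)&v(\phi\to\psi)&=(x\toG x',\,y'\Yleft_\mathsf{G}y).
\end{align*}
The modal clauses are\footnote{Definition~3 of~\cite{Source} prints a supremum in the clause for $v_2(\lozenge\phi)$. The proofs there, and the later paper~\cite{Tableaux}, use the infimum.}
\begin{align*}
v_1(\Box\phi,w)&=\inf_u\{wR^+u\toG v_1(\phi,u)\}&v_2(\Box\phi,w)&=\sup_u\{wR^-u\wedge v_2(\phi,u)\}\\
v_1(\lozenge\phi,w)&=\sup_u\{wR^+u\wedge v_1(\phi,u)\}&v_2(\lozenge\phi,w)&=\inf_u\{wR^-u\toG v_2(\phi,u)\}.
\end{align*}
A formula $\phi$ is \emph{$v_1$-valid} at $\langle\F,w\rangle$ if $v_1(\phi,w)=1$ in all models on $\F$. It is \emph{$v_2$-valid} there if always $v_2(\phi,w)=0$, and \emph{valid} if both hold. When the state or the frame is not mentioned, it is quantified universally. Two formulas are \emph{equivalent} in a class of models if they have the same value $v$ at all states of these models.
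\end{definition}

We use the following abbreviations, and define $\leftrightarrow$ as usual.
\begin{align*}
\zero&:=\neg\one&\phi\vee\psi&:=\neg(\neg\phi\wedge\neg\psi)&{\sim}\phi&:=\phi\to\zero\\
\triangle\phi&:=\neg{\sim}{\sim}\neg\phi&\phi\preceq\psi&:=\triangle(\phi\to\psi)&\phi\prec\psi&:={\sim}(\psi\preceq\phi)
\end{align*}
Both supports of the last four formulas lie in $\{0,1\}$, and they are determined by the table below.
\[\begin{array}{c|c|c}
&\quad v_1=1\text{ iff}\quad&\quad v_2=0\text{ iff}\quad\\\hline
{\sim}\phi&v_1(\phi)=0&v_2(\phi)=1\\
\triangle\phi&v_1(\phi)=1&v_2(\phi)=0\\
\phi\preceq\psi&v_1(\phi)\le v_1(\psi)&v_2(\psi)\le v_2(\phi)\\
\phi\prec\psi&v_1(\phi)<v_1(\psi)&v_2(\psi)<v_2(\phi)
\end{array}\]
In particular, $\phi$ is valid at $\langle\F,w\rangle$ iff $\phi\wedge{\sim}\neg\phi$ is $v_1$-valid there.

Put $(x,y)^*=(1-y,1-x)$. This operation, \emph{conflation}, fixes $(1,0)$ and commutes with the propositional connectives.

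\begin{lemma}[{\cite[Lemma~1]{Source}}]\label{lem:conflation}
Let $v$ be a valuation on a crisp frame $\F$, and define $v^*$ on $\F^*$ by $v^*(p,w)=v(p,w)^*$. Then $v^*(\phi,w)=v(\phi,w)^*$ for all $\phi$ and $w$.
\end{lemma}

Thus, two formulas that agree in one support in all crisp models are equivalent in all crisp models. The same holds for finitely branching crisp models.

As in~\cite{Tableaux}, we recover a pair of modalities for each relation. Put $\Box_+=\Box$, $\lozenge_+=\lozenge$, $\Box_-=\neg\lozenge\neg$, and $\lozenge_-=\neg\Box\neg$. The clauses for $\Box_-$ and $\lozenge_-$ are those for $\Box$ and $\lozenge$ with $R^+$ and $R^-$ exchanged.

\begin{definition}[Normal formulas]
A formula is \emph{normal} if it is built from literals $p,\neg p$ and constants $\zero,\one$ using $\wedge,\vee,\to,\triangle,\Box_s,\lozenge_s$. A finite set $\Sigma$ of normal formulas is \emph{closed} if it contains $\zero$, $\one$, and the constituents of its members in this grammar. We write $\Sigma_n$ for the set of its members of modal depth at most $n$.
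\end{definition}

Every formula is equivalent to a normal one by the valid equivalences
\begin{gather}
\begin{gathered}
\neg\neg\phi\leftrightarrow\phi\qquad\neg(\phi\wedge\psi)\leftrightarrow(\neg\phi\vee\neg\psi)\\
\neg(\phi\to\psi)\leftrightarrow(\neg\psi\wedge(\neg\phi\prec\neg\psi))
\end{gathered}\tag{N1}\\
\neg\Box\phi\leftrightarrow\lozenge_-\neg\phi\qquad\neg\lozenge\phi\leftrightarrow\Box_-\neg\phi.\tag{N2}
\end{gather}
The number of distinct subformulas grows at most linearly. Under $v_1$, normal formulas are just the formulas of $\KbiG$ with two relations, the literals being independent variables. We denote that logic by $\KbiG(2)$.

We need two operations on models. A \emph{rescaling} is an increasing bijection $h$ of $[0,1]$. Applying $h$ to all weights and values of variables in $\M$ gives a model $h\M$ in which the supports of every formula are the $h$-images of the old ones. Rescaling preserves crispness and finite branching. To \emph{attach} pointed models to a new state $o$ is to take their disjoint union, add $o$, and draw a specified edge from $o$ to each distinguished state. This changes no values at the old states.

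\begin{lemma}[Placement]\label{lem:placement}
Let $I$ be a finite set containing $\zero$ and $\one$. Let $x,b,d:I\to[0,1]$ satisfy $x_\zero=d_\zero=0$, $x_\one=b_\one=1$, and, for all $\alpha,\beta\in I$,
\begin{equation}
x_\alpha\le x_\beta\ \Rightarrow\ b_\alpha\le d_\beta,\qquad x_\alpha<x_\beta\ \Rightarrow\ b_\alpha<d_\beta.\tag{P}
\end{equation}
Then the set $H$ of rescalings s.t.\ $b_\alpha\le h(x_\alpha)\le d_\alpha$ for all $\alpha$ is non-empty, and
\[\inf_{h\in H}h(x_\alpha)=\max\{b_\beta:x_\beta\le x_\alpha\},\qquad
\sup_{h\in H}h(x_\alpha)=\min\{d_\beta:x_\beta\ge x_\alpha\}.\]
\end{lemma}
\begin{proof}
For $t$ in the range $X$ of $x$, put $l_t=\max\{b_\beta:x_\beta\le t\}$ and $m_t=\min\{d_\beta:x_\beta\ge t\}$. A rescaling belongs to $H$ iff $l_t\le h(t)\le m_t$ on $X$. Both $l$ and $m$ are non-decreasing. By (P), $l_t\le m_t$, and $l_t<m_u$ whenever $t<u$. Hence also $l_0=m_0=0$ and $l_1=m_1=1$.

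Take a strictly increasing $\lambda:X\to(0,1)$ and set $h(t)=(1-\lambda_t)l_t+\lambda_tm_t$. For $t<u$,
\[h(u)-h(t)=(1-\lambda_u)(l_u-l_t)+\lambda_t(m_u-m_t)+(\lambda_u-\lambda_t)(m_u-l_t)>0.\]
So the piecewise linear extension of $h$ belongs to $H$. Letting $\lambda$ tend to $0$ and to $1$ gives the two equalities.\qed
\end{proof}

\section{Supports of truth and supports of falsity}\label{sec:supports}
Our aim is a formula $\kappa$ that is never false, and that is true only at states which look crisp to a given finite set of formulas. A case distinction on $\kappa$ will then change a support of truth without affecting the support of falsity. We build $\kappa$ from the following schemes. The third is needed only for finitely branching frames.
\begin{gather}
\triangle\Box_s\alpha\to\Box_s\triangle\alpha\tag{C1}\\
(\lozenge_s\beta\prec\Box_s\alpha)\to{\sim}{\sim}\Box_s(\beta\prec\alpha)\tag{C2}\\
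(\lozenge_s\beta\preceq\lozenge_s\alpha)\to\bigl(\lozenge_s\alpha\preceq\lozenge_s(\alpha\wedge(\beta\preceq\alpha))\bigr)\tag{C3}
\end{gather}
Scheme (C1) is the crispness axiom of~\cite{Crisp,Source}.

\begin{lemma}\label{lem:neverfalse}
All instances of (C1) and (C2) are $v_2$-valid. All instances of (C3) are $v_2$-valid on finitely branching frames.
\end{lemma}
\begin{proof}
The antecedents have $v_2\in\{0,1\}$. So we assume that the antecedent has $v_2=0$ at $w$ and show the same for the consequent. Let $r_u$ be the weight from $w$ to $u$ in the relation opposite to $R^s$, and write $\bar\alpha_u=v_2(\alpha,u)$.

For (C1), we have $\bar\alpha_u=0$ whenever $r_u>0$. Hence $v_2(\Box_s\triangle\alpha,w)=0$.

For (C2), we have
\[c:=\sup_u\{r_u\wedge\bar\alpha_u\}<\inf_u\{r_u\toG\bar\beta_u\}.\]
If $r_u>c$, then $\bar\alpha_u\le c<\bar\beta_u$, whence $v_2(\beta\prec\alpha,u)=0$. Thus $v_2(\Box_s(\beta\prec\alpha),w)\le c<1$, and the consequent has $v_2=0$.

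For (C3), we have $c:=v_2(\lozenge_s\alpha,w)\le v_2(\lozenge_s\beta,w)$, and we need
\[v_2(\lozenge_s(\alpha\wedge(\beta\preceq\alpha)),w)\le c.\]
We may assume $c<1$. By finite branching, there is $u$ with $\bar\alpha_u=c<r_u$. Then $\bar\beta_u\ge c$, since otherwise $v_2(\lozenge_s\beta,w)<c$. So $v_2(\alpha\wedge(\beta\preceq\alpha),u)=c<r_u$, as required.\qed
\end{proof}

\begin{definition}\label{def:kappa}
Let $\Sigma$ be closed. Let $\gamma$ be the conjunction, over $\alpha,\beta\in\Sigma$ and $s\in\{+,-\}$, of (C2) and of (C1) with $\beta\to\alpha$ in place of $\alpha$. Put
\[\kappa_0=\one,\qquad\kappa_{n+1}=\triangle(\gamma\wedge\Box_+\kappa_n\wedge\Box_-\kappa_n).\]
Define $\kappa^{\mathsf{fb}}_n$ in the same way, after adding to $\gamma$ all instances of (C3) where $\alpha\in\Sigma$ and $\beta$ is the disjunction of a non-empty subset of $\Sigma$.
\end{definition}

By Lemma~\ref{lem:neverfalse}, $\kappa_n$ takes only the values $(1,0)$ and $(0,0)$. So does $\kappa_n^{\mathsf{fb}}$ on finitely branching frames.

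\begin{lemma}\label{lem:crispification}
\begin{enumerate}
\item If $v_1(\kappa_n,w)=1$ in $\M$, then some state of a crisp model gives all members of $\Sigma_n$ the same support of truth as $w$.
\item If $\M$ is finitely branching and $v_1(\kappa^{\mathsf{fb}}_n,w)=1$, there is such a state in a finitely branching crisp model.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $n$. The required state will be a new state $o$ with the same values of variables as $w$. For $n=0$, it needs no successors.

(1) Let $v_1(\kappa_{n+1},w)=1$. We treat each sign $s$ separately. For $\alpha\in\Sigma_n$, put
\[b_\alpha=v_1(\Box_s\alpha,w),\qquad d_\alpha=v_1(\lozenge_s\alpha,w).\]
It suffices to reproduce these values at $o$. For $u\in R^s(w)$, put $r_u=wR^su$ and $x^u_\alpha=v_1(\alpha,u)$. Since $v_1(\kappa_n)$ is two-valued, $v_1(\kappa_n,u)=1$. The induction hypothesis gives a pointed crisp model $\N_u$ with the values $x^u$.

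We check (P) for $x^u,b,d$, by contraposition. Suppose $d_\beta<b_\alpha$. By (C2), $v_1(\Box_s(\beta\prec\alpha),w)>0$, so $x^u_\beta<x^u_\alpha$. Suppose now $d_\beta\le b_\alpha$. For every $t\in R^s(w)$, we have $r_t\wedge x^t_\beta\le r_t\toG x^t_\alpha$, whence $r_t\le x^t_\beta\toG x^t_\alpha$. Thus $v_1(\Box_s(\beta\to\alpha),w)=1$. By (C1), $v_1(\Box_s(\beta\preceq\alpha),w)=1$, so $x^u_\beta\le x^u_\alpha$.

Let $H_u$ be the set given by Lemma~\ref{lem:placement}. Attach all $h\N_u$ with $u\in R^s(w)$ and $h\in H_u$ to $o$ by $R^s$-edges of weight $1$. By the definition of $H_u$, we have $v_1(\Box_s\alpha,o)\ge b_\alpha$ and $v_1(\lozenge_s\alpha,o)\le d_\alpha$. On the other hand, $b_\beta\le r_u\toG x^u_\beta$ and $d_\beta\ge r_u\wedge x^u_\beta$ for all $\beta$. Hence Lemma~\ref{lem:placement} gives
\[\inf_{h\in H_u}h(x^u_\alpha)\le r_u\toG x^u_\alpha,\qquad\sup_{h\in H_u}h(x^u_\alpha)\ge r_u\wedge x^u_\alpha.\]
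Taking the infimum and the supremum over $u$ yields the opposite inequalities.

(2) We argue in the same way, but attach only finitely many of the models $h\N_u$. It suffices to find one with $h(x^u_\alpha)=b_\alpha$ for each $b_\alpha<1$, and one with $h(x^u_\alpha)=d_\alpha$ for each $d_\alpha>0$.

If $b_\alpha<1$, choose $u$ with $x^u_\alpha=b_\alpha<r_u$. Whenever $x^u_\beta\le x^u_\alpha$, we have $b_\beta\le r_u\toG x^u_\beta=x^u_\beta$. So (P) still holds after lowering $d_\alpha$ to $b_\alpha$, and Lemma~\ref{lem:placement} gives $h\in H_u$ with $h(x^u_\alpha)=b_\alpha$.

If $d_\alpha>0$, let $\delta=\bigvee\{\beta\in\Sigma_n:d_\beta\le d_\alpha\}$. Then $v_1(\lozenge_s\delta,w)\le d_\alpha$. By (C3) and finite branching, there is $u$ with $r_u\wedge x^u_\alpha\ge d_\alpha$ and $v_1(\delta,u)\le x^u_\alpha$. If $x^u_\alpha\le x^u_\beta$, then $d_\beta\ge r_u\wedge x^u_\beta\ge d_\alpha$. If $x^u_\alpha<x^u_\beta$, then $\beta$ is not a disjunct of $\delta$, so $d_\beta>d_\alpha$. Thus (P) still holds after raising $b_\alpha$ to $d_\alpha$, and we apply Lemma~\ref{lem:placement} again.\qed
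\end{proof}

We can now answer the question from the introduction.

\begin{theorem}[Independence]\label{th:main}
For all formulas $\phi$ and $\psi$, the following are equivalent.
\begin{enumerate}
\item There is $\chi$ s.t.\ $v_1(\chi)=v_1(\phi)$ and $v_2(\chi)=v_2(\psi)$ at all states of all models.
\item $\phi$ and $\psi$ are equivalent in all crisp models.
\end{enumerate}
If $\phi$ and $\psi$ have $m$ distinct subformulas, $\chi$ can be chosen with $O(m^2)$ distinct subformulas. The equivalence of (1) and (2) also holds when both are restricted to finitely branching models.
\end{theorem}
\begin{proof}
Assume (1). By Lemma~\ref{lem:conflation}, $\chi$ is equivalent to both $\phi$ and $\psi$ in crisp models.

Assume (2). We may take $\phi$ and $\psi$ normal. Let $\Sigma$ be the least closed set containing them and $n$ their maximal modal depth. Put
\[\chi=(\kappa_n\wedge\psi)\vee({\sim}\kappa_n\wedge\phi).\]
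We always have $v_2(\kappa_n)=0$ and $v_2({\sim}\kappa_n)=1$, so $v_2(\chi)=v_2(\psi)$. Where $v_1(\kappa_n)=0$, clearly $v_1(\chi)=v_1(\phi)$. Where $v_1(\kappa_n)=1$, we have $v_1(\chi)=v_1(\psi)$, and this equals $v_1(\phi)$ by Lemma~\ref{lem:crispification} and (2).

The size bound holds because $|\Sigma|=O(m)$, $\gamma$ has $O(m^2)$ conjuncts, and each step from $\kappa_k$ to $\kappa_{k+1}$ adds a bounded number of subformulas. For finitely branching models, use $\kappa^{\mathsf{fb}}_n$.\qed
\end{proof}

The theorem can be read as an expressive completeness result. Add a constant $\mathbf B$ with value $(1,1)$. Then $(\phi\wedge\mathbf B)\vee(\psi\wedge{\sim}\mathbf B)$ has the value $(v_1(\phi),v_2(\psi))$. So the expanded language defines the informational meet and join, as well as the informational modalities of~\cite{Nonstandard}.

\begin{corollary}\label{cor:B}
A formula $\theta$ with $\mathbf B$ is equivalent in all models to a formula without $\mathbf B$ iff $v^*(\theta,w)=v(\theta,w)^*$ in all crisp models.
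\end{corollary}
\begin{proof}
Necessity is Lemma~\ref{lem:conflation}. For sufficiency, write $\theta$ without abbreviations. Obtain $\phi$ by replacing $\mathbf B$ with $\one$ under an even number of $\neg$'s and with $\zero$ under an odd number. Obtain $\psi$ by the opposite replacement. By induction, $v_1(\theta)=v_1(\phi)$ and $v_2(\theta)=v_2(\psi)$ in all models. In crisp models,
\[v_2(\psi)=v_2(\theta)=1-v_1^*(\theta)=1-v_1^*(\phi)=v_2(\phi).\]
By Lemma~\ref{lem:conflation}, $\phi$ and $\psi$ are equivalent there, and Theorem~\ref{th:main} applies.\qed
\end{proof}

\section{Frame definability}\label{sec:frames}
We now ask the corresponding question for classes of frames. Definability in $\KGpm$ refers to validity, and definability in $\KbiG(2)$ amounts to definability by $v_1$-validity. A class of frames is \emph{crisply symmetric} if it contains $\F^*$ for each of its crisp members $\F$. For pointed frames, we use $\langle\F^*,w\rangle$ in the same way.

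Call $\langle\F,w\rangle$ \emph{$n$-crisp} if all edges leaving states reachable from $w$ in fewer than $n$ steps have weight $1$. Given $\phi$, let $\phi'$ be a copy of it in fresh variables, let $q$ be another fresh variable, and put
\begin{gather*}
\pi_0=\one,\qquad \pi_{n+1}=\triangle\bigwedge_{s}\bigl((\triangle\Box_sq\to\Box_s\triangle q)\wedge\Box_s\pi_n\bigr),\\
\phi^{(n)}=\phi\vee({\sim}\neg\phi'\wedge \pi_n).
\end{gather*}

\begin{lemma}\label{lem:local}
$\phi^{(n)}$ is valid at $\langle\F,w\rangle$ iff either $\phi$ is $v_1$-valid there, or $\langle\F,w\rangle$ is $n$-crisp and $\phi$ is $v_2$-valid there.
\end{lemma}
\begin{proof}
The formula $\pi_n$ is $v_2$-valid by Lemma~\ref{lem:neverfalse}, and it is clearly $v_1$-valid at $n$-crisp pointed frames. Suppose that $uR^su'=r\in(0,1)$, with $u$ reachable from $w$ in fewer than $n$ steps. Let $v_1(q)$ be $r$ at $u'$ and $1$ elsewhere. Then $v_1(\triangle\Box_sq\to\Box_s\triangle q,u)=0$, whence $v_1(\pi_n,w)=0$. So $\pi_n$ is $v_1$-valid exactly at $n$-crisp pointed frames.

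The disjuncts of $\phi^{(n)}$ share no variables. Hence it is $v_1$-valid at $\langle\F,w\rangle$ iff one of them is, and this is the stated condition. The condition also implies $v_2$-validity. Indeed, if $\phi$ is $v_1$-valid, the second disjunct is $v_2$-valid, and otherwise the first one is.\qed
\end{proof}

\begin{theorem}\label{th:frames}
\begin{enumerate}
\item A class of pointed frames is definable by one formula in $\KGpm$ iff it is definable by one formula in $\KbiG(2)$ and is crisply symmetric.
\item A class of frames is definable by a set of formulas in $\KGpm$ iff it is definable by a set of formulas in $\KbiG(2)$ and is crisply symmetric.
\end{enumerate}
\end{theorem}
\begin{proof}
For necessity, replace each defining formula $\phi$ by $\phi\wedge{\sim}\neg\phi$, and use Lemma~\ref{lem:conflation} for the symmetry. We prove sufficiency.

(1) Let $\mathbb K$ be defined by the $v_1$-validity of $\phi$, of modal depth $n$. We show that $\phi^{(n)}$ defines $\mathbb K$. By Lemma~\ref{lem:local}, it is enough to consider an $n$-crisp $\langle\F,w\rangle$ at which $\phi$ is $v_2$-valid. Delete all edges of weight less than $1$. This gives a crisp frame $\mathfrak G$ and does not change the values of $\phi$ at $w$. By Lemma~\ref{lem:conflation}, $\langle\mathfrak G^*,w\rangle\in\mathbb K$. By symmetry, $\langle\mathfrak G,w\rangle\in\mathbb K$, and so $\langle\F,w\rangle\in\mathbb K$.

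(2) Let $\Phi$ consist of all formulas $v_1$-valid on $\mathbb K$. It is closed under $\wedge$, $\Box_+$, and $\Box_-$, and its $v_1$-validity defines $\mathbb K$. All $\phi^{(n)}$ with $\phi\in\Phi$ are valid on $\mathbb K$. Suppose that they are valid on $\F$, but some $\phi\in\Phi$ is not $v_1$-valid at $\langle\F,w\rangle$.

Apply Lemma~\ref{lem:local} to $(\phi\wedge\psi)^{(n)}$ for all $\psi\in\Phi$ and all $n$. It follows that the subframe $\mathfrak G$ generated by $w$ is crisp and that $\Phi$ is $v_2$-valid at $\langle\mathfrak G,w\rangle$. So $\Phi$ is $v_1$-valid at $\langle\mathfrak G^*,w\rangle$ and, being closed under both boxes, on all of $\mathfrak G^*$. Thus $\mathfrak G^*\in\mathbb K$, whence $\mathfrak G\in\mathbb K$. This contradicts the choice of $\phi$ and $w$.\qed
\end{proof}

The definability of $\pm$-counterparts was proved for crisp frames in~\cite[Corollary~1]{Source}. On fuzzy frames, the original formula need not define the counterpart, but another one does.

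\begin{corollary}
If a class $\mathbb K$ of fuzzy frames with one relation is definable by a $\KbiG$ formula, then $\{\langle W,R^+,R^-\rangle:\langle W,R^+\rangle,\langle W,R^-\rangle\in\mathbb K\}$ is definable by one $\KGpm$ formula.
\end{corollary}
\begin{proof}
Let $\phi_s$ be the defining formula written with $\Box_s$ and $\lozenge_s$. Apply Theorem~\ref{th:frames}(1) to the class of pointed frames at which $\phi_+\wedge\phi_-$ is $v_1$-valid.\qed
\end{proof}

\begin{example}
The condition $R^-\le R^+$ says that denials are never trusted more than assertions. It is not crisply symmetric, and hence not definable. Now require also that the same sources be consulted for both, i.e., $R^+(w)=R^-(w)$. The stronger condition is expressed at $w$ by the $v_1$-validity of $(\lozenge_-p\to\lozenge_+p)\wedge(\Box_-\triangle p\to\Box_+\triangle p)$. It is crisply symmetric, so it is definable in $\KGpm$.
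\end{example}

\section{Hilbert calculi}\label{sec:calculi}
We first axiomatise $v_1$-validity and then derive calculi for validity from it. We use the finite calculus for propositional G\"odel logic with $\triangle$ from~\cite{Baaz} and~\cite[\S2.4]{Hajek}, written with $\wedge,\vee,\to,\triangle,\zero,\one$. Its rules are modus ponens and $\phi/\triangle\phi$, and its axioms include $\triangle(\phi\to\psi)\to(\triangle\phi\to\triangle\psi)$. It is strongly complete: if $\phi$ is not derivable from a countable set $\Gamma$, then some valuation in $[0,1]$ gives $1$ to all of $\Gamma$ but not to $\phi$.

\begin{definition}
The \emph{propositional axioms} are the instances of the axioms of this calculus and of (N1). The calculus $\mathcal H_1$ has the propositional axioms, (N2), and, for $s\in\{+,-\}$,
\begin{gather*}
\Box_s(\phi\to\psi)\to(\Box_s\phi\to\Box_s\psi)\qquad\Box_s(\phi\to\psi)\to(\lozenge_s\phi\to\lozenge_s\psi)\\
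{\sim}\lozenge_s\zero\qquad\lozenge_s(\phi\vee\psi)\to(\lozenge_s\phi\vee\lozenge_s\psi)\qquad(\lozenge_s\phi\to\Box_s\psi)\to\Box_s(\phi\to\psi).
\end{gather*}
Its rules are modus ponens, $\phi/\triangle\phi$, and $\phi/\Box_s\phi$.
\end{definition}

The next lemma is the two-relation version of the completeness theorem for fuzzy $\KbiG$ in~\cite{Fuzzy}, which builds on~\cite{CR}. We include a proof by Lemma~\ref{lem:placement}.

\begin{lemma}\label{lem:H1}
$\mathcal H_1$ proves exactly the $v_1$-valid formulas.
\end{lemma}
\begin{proof}
The modal axioms are laws of fuzzy G\"odel modal logic~\cite{CR}, so $\mathcal H_1$ is sound. Call a map $e$ from formulas to $[0,1]$ \emph{canonical} if it respects $\wedge,\vee,\to,\triangle,\zero,\one$ and gives $1$ to all theorems. By strong propositional completeness, every non-theorem has a value below $1$ under some canonical map. Every formula is provably equivalent to a normal one. So it suffices to show, for closed $\Sigma$ and by induction on $n$, that each canonical $e$ agrees on $\Sigma_n$ with $v_1$ at some state $o$ of a model.

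Set $v(p,o)=(e(p),e(\neg p))$. This settles $n=0$. For the step, fix $s$, omit it from the modalities, and put $b_\alpha=e(\Box\alpha)$ and $d_\alpha=e(\lozenge\alpha)$ for $\alpha\in\Sigma_n$. Under $e$, both modalities respect provable implications, $\Box$ preserves finite meets, and $\lozenge$ preserves finite joins.

For $r\in(0,1)$, let $c_r=\max\{d_\beta:d_\beta<r\}$. Let $\xi_r$ be the disjunction of the following formulas, for $\alpha,\beta\in\Sigma_n$ with $d_\beta<r$:
\[\alpha\preceq\beta\ \text{ if }d_\beta<b_\alpha,\qquad\qquad\alpha\prec\beta\ \text{ if }d_\beta\le b_\alpha.\]
We claim that $e(\lozenge\xi_r)\le c_r$. For a disjunct of the first kind, the theorem $\alpha\to((\alpha\preceq\beta)\to\beta)$ gives $b_\alpha\wedge e(\lozenge(\alpha\preceq\beta))\le d_\beta$, so $e(\lozenge(\alpha\preceq\beta))\le d_\beta$. For one of the second kind, the last axiom gives $e(\Box(\beta\to\alpha))=1$. The theorem $(\beta\to\alpha)\to((\alpha\prec\beta)\to\beta)$ then gives $e(\lozenge(\alpha\prec\beta))\le d_\beta$.

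Let $f$ be canonical with $f(\xi_r)=0$. Put
\[x_\alpha=f(\alpha),\qquad d'_\alpha=r\toG d_\alpha,\qquad b'_\alpha=r\wedge b_\alpha\ \ (\alpha\ne\one),\qquad b'_\one=1.\]
Then $x,b',d'$ satisfy (P). For $d_\beta<r$, this follows from $f(\xi_r)=0$. For $d_\beta\ge r$, we have $d'_\beta=1$, and $x_\alpha<x_\beta$ implies $b'_\alpha\le r<1$. Let $\N_f$ be the pointed model given by the induction hypothesis. For all such $r$ and $f$, and all $h$ from Lemma~\ref{lem:placement}, attach $h\N_f$ to $o$ by an $R^s$-edge of weight $r$. The bounds on $h$ give $v_1(\Box\alpha,o)\ge b_\alpha$ and $v_1(\lozenge\alpha,o)\le d_\alpha$. It remains to prove the opposite inequalities.

Let $0<r<d_\alpha$ and $\delta=\bigvee\{\beta:d_\beta<r\}$. Since $e(\lozenge(\delta\vee\xi_r))\le c_r<d_\alpha$, the formula $\alpha\to(\delta\vee\xi_r)$ is unprovable. Take a canonical $f$ with $f(\alpha)>f(\delta\vee\xi_r)$. Then $f(\xi_r)=0$, and $x_\beta\ge x_\alpha$ implies $d'_\beta=1$. So $\sup_hh(x_\alpha)=1$ and $v_1(\lozenge\alpha,o)\ge r$. As $r$ was arbitrary, $v_1(\lozenge\alpha,o)=d_\alpha$.

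Let $b_\alpha<1$, and choose $r\in(b_\alpha,1)$ so close to $b_\alpha$ that $c_r\le b_\alpha$. The last axiom gives $e(\Box(\xi_r\to\alpha))=1$. Put $\eta=(\xi_r\to\alpha)\wedge\bigwedge\{\beta:b_\beta>b_\alpha\}$. Since $e(\Box\eta)>b_\alpha$, there is a canonical $f$ with $f(\eta)>f(\alpha)$. Then $f(\xi_r)=0$, and $x_\beta\le x_\alpha$ implies $b'_\beta\le b_\alpha$. So $\inf_hh(x_\alpha)\le b_\alpha<r$, whence $v_1(\Box\alpha,o)\le b_\alpha$.\qed
\end{proof}

\begin{theorem}[Crisp completeness]\label{th:crisp}
A formula is valid on all crisp frames iff it is provable in $\mathcal H_1$ extended with (C1) and (C2).
\end{theorem}
\begin{proof}
Each axiom is $v_1$-valid or $v_2$-valid, and hence valid on crisp frames by Lemma~\ref{lem:conflation}. The rules preserve this property. Conversely, let $\phi$ be valid on crisp frames. We may assume that it is normal and belongs to $\Sigma_n$. By Lemma~\ref{lem:crispification}, $\kappa_n\to\phi$ is $v_1$-valid, so $\mathcal H_1$ proves it. Finally, $\kappa_n$ is derivable from (C1) and (C2).\qed
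\end{proof}

On fuzzy frames, a theorem of $\mathcal H_1$ may have a positive support of falsity. We therefore weaken the axioms to say that if one law is false, then every law is true.

\begin{definition}
A \emph{law} is an axiom of $\mathcal H_1$ prefixed by a finite, possibly empty, string of $\triangle$, $\Box_+$, and $\Box_-$. The calculus $\mathcal H$ has the propositional axioms and all formulas
\[\neg A\to A'\qquad(A,A'\text{ laws}).\]
Its rules are modus ponens and $\phi/\triangle\phi$.
\end{definition}

\begin{theorem}[Fuzzy completeness]\label{th:fuzzy}
A formula is valid on all frames iff it is provable in $\mathcal H$.
\end{theorem}
\begin{proof}
Call a substitution instance of a $v_1$-valid modality-free formula a \emph{tautology}. Tautologies are valid, since conflation commutes with the propositional connectives. They are provable in $\mathcal H$ by (N1) and propositional completeness.

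Laws are $v_1$-valid. So $v_1(\neg A\to A')=1$, and $v_2(\neg A\to A')=v_2(A')\Yleft_\mathsf{G}1=0$. The propositional axioms are tautologies and the rules preserve the value $(1,0)$. Hence $\mathcal H$ is sound.

For completeness, note that $O(\phi\to\psi)\to(O\phi\to O\psi)$ is a law for each $O\in\{\triangle,\Box_+,\Box_-\}$. So the formulas obtainable from laws by modus ponens alone are closed under prefixing $O$, and they include all theorems of $\mathcal H_1$. Let $\phi$ be valid. By Lemma~\ref{lem:H1}, $\theta=\phi\wedge{\sim}\neg\phi$ follows by modus ponens from some laws $A_1,\dots,A_k$. The formula
\[\rho=\bigwedge_{i,j}(\neg\triangle A_i\to\triangle A_j)\]
is a conjunction of axioms of $\mathcal H$. It suffices to show that $\rho\to\phi$ is a tautology.

Treat formulas beginning with $\Box$ or $\lozenge$ as variables, and assign arbitrary values in $[0,1]^2$ to all variables. We have $v_1(\rho)\in\{0,1\}$. If $v_1(\rho)=1$, then either $v_1(A_j)=1$ for all $j$, or $v_2(A_i)=0$ for all $i$. Modus ponens preserves each of these two properties, so $v_1(\theta)=1$ or $v_2(\theta)=0$. In the first case, $v_1(\phi)=1$. In the second, $v_2({\sim}\neg\phi)=0$, which again means $v_1(\phi)=1$.\qed
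\end{proof}

Can finitely many schemes suffice? By a \emph{finite calculus} we mean a finite set of rules $\phi_1,\dots,\phi_k/\phi$ with $k\ge0$, applied under arbitrary substitutions. A formula is \emph{true in a model} if it has value $(1,0)$ at every state. A rule \emph{preserves truth} in a model if its conclusion is true there whenever its premises are. Put
\[\mu=\Box\zero\vee{\sim}\Box\zero,\qquad\nu=\lozenge\one\vee{\sim}\lozenge\one,\qquad\varepsilon_n=\Box^n\mu\vee\Box^n\nu.\]
Since $v_1(\Box\zero)$ and $v_2(\lozenge\one)$ are always $0$ or $1$, the formula $\Box^n\mu$ is $v_1$-valid and $\Box^n\nu$ is $v_2$-valid. Hence every $\varepsilon_n$ is valid.

\begin{theorem}\label{th:nonfinite}
No finite calculus whose rules preserve truth in all finitely branching mono-relational models proves all the formulas $\varepsilon_n$.
\end{theorem}
\begin{proof}
Let $\Theta$ consist of $\one$ and all subformulas of the rules. The \emph{type} of a state is the preorder on $\{1,2\}\times\Theta$ induced by the values $v_i(\theta)$ at that state. Choose $n$ greater than the number of such preorders. Consider the mono-relational frame consisting of a root $o$ and two branches
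\[o\xrightarrow{1}t_1\xrightarrow{1}\cdots\xrightarrow{1}t_n\xrightarrow{1/2}t_{n+1},\qquad
o\xrightarrow{1}u_1\xrightarrow{1}\cdots\xrightarrow{1}u_n\xrightarrow{1/2}u_{n+1}.\]
At $t_n$, the modalities act on the value at the next state by
\[g_\Box(x,y)=(\tfrac12\toG x,\ \tfrac12\wedge y),\qquad g_\lozenge(x,y)=(\tfrac12\wedge x,\ \tfrac12\toG y).\]
A \emph{pseudo-model} assigns arbitrary values to the variables on this frame and uses the ordinary clauses, except that at $u_n$ it uses their conflations:
\[v(\heartsuit\phi,u_n)=\bigl(g_\heartsuit(v(\phi,u_{n+1})^*)\bigr)^*\qquad(\heartsuit\in\{\Box,\lozenge\}).\]

We show that each rule preserves truth in each pseudo-model. Suppose that its premises are true. The $t$-branch is an ordinary model, so the conclusion has value $(1,0)$ there. The $u$-branch becomes an ordinary model when all values are conflated. As $(1,0)^*=(1,0)$, the conclusion has value $(1,0)$ there too.

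It remains to consider $o$. There are $i<j\le n$ s.t.\ $t_i$ and $t_j$ have the same type. Since $\one\in\Theta$, there is a rescaling $h$ that maps both supports of each $\theta\in\Theta$ at $t_i$ to those at $t_j$. For $\theta\in\Theta$, define
\[a_k(\theta)=v(\theta,t_k)\quad(1\le k<j),\qquad a_k(\theta)=h(a_{k-(j-i)}(\theta))\quad(k\ge j),\]
with $h$ acting on both coordinates. Then $a_j(\theta)=v(\theta,t_j)$. By induction on $k$, each $a_k$ respects the propositional clauses, gives $(1,0)$ to the premises, and satisfies $a_k(\heartsuit\theta)=a_{k+1}(\theta)$ for $\heartsuit\theta\in\Theta$. So the $a_k$ are the actual values on an infinite path with edges of weight $1$.

Replace the $t$-branch by this path, and treat the $u$-branch in the same way. The result is an ordinary finitely branching mono-relational model. The values of $\Theta$ at $o$ are unchanged and the premises are true. Hence the conclusion has value $(1,0)$ at $o$.

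A substitution amounts to changing the values of the variables. Therefore all provable formulas are true in all pseudo-models. However,
\[v(\mu,t_n)=v(\nu,u_n)=(1,\tfrac12),\qquad v(\mu,u_n)=v(\nu,t_n)=(\tfrac12,0).\]
Thus $\Box^n\mu$, $\Box^n\nu$, and $\varepsilon_n$ all have value $(\frac12,\frac12)$ at $o$, and $\varepsilon_n$ is unprovable.\qed
\end{proof}

\begin{corollary}
Fuzzy $\KGpm$ has no finite complete calculus whose rules preserve truth in its models. The same holds for its finitely branching and mono-relational versions.
\end{corollary}

Note that the $\varepsilon_n$ are variable-free formulas of plain G\"odel modal logic, so the result also applies to the fragment with $\zero,\one,\wedge,\vee,\to,\Box,\lozenge$. The condition on the rules, however, cannot be dropped.

\begin{proposition}\label{prop:admissible}
There is a finite calculus whose theorems are exactly the formulas valid on all frames.
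\end{proposition}
\begin{proof}
Put $T(\phi)=\Box\triangle\phi\vee\nu$. This formula is always $v_2$-valid, and it is $v_1$-valid if $\phi$ is. If $v_1(\phi,w)<1$ in some model, attach that model to a new state by an $R^+$-edge of weight $\frac12$ leading to $w$. At the new state, $v_1(T(\phi))=\frac12$. So $T(\phi)$ is valid iff $\phi$ is $v_1$-valid.

Apply $T$ to every axiom, premise, and conclusion of $\mathcal H_1$, and add the rule $T(p\wedge{\sim}\neg p)/p$. All instances of these rules preserve validity on the class of all frames. By Lemma~\ref{lem:H1}, they derive every valid formula.\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that the symmetry of crisp models accounts for all the dependence between truth and falsity in $\KGpm$. It determines which pairs of supports belong to one formula (Theorem~\ref{th:main}) and which $\KbiG(2)$-definable classes remain definable (Theorem~\ref{th:frames}). We have also axiomatised the crisp and the fuzzy logic. With rules that preserve truth in models, finitely many schemes suffice for the former but not for the latter.

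We leave three questions open. First, over finitely branching frames our combined formula can have exponentially many subformulas because of (C3), and we do not know whether this is necessary. Second, Theorem~\ref{th:frames} treats single formulas only for pointed frames, and one can ask for the analogous criterion for frames. Third, rules that preserve validity on each frame lie between those of Theorem~\ref{th:nonfinite} and those of Proposition~\ref{prop:admissible}. We do not know whether finitely many such rules can axiomatise fuzzy $\KGpm$.

\end{document}
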